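# The $(S)_+$ condition on connected sets and the solvability of variational inequalities

Claude

*Autonomous unpublished manuscript*

**Abstract** We show that, for variational inequalities on weakly compact convex subsets of normed spaces, Browder's $(S)_+$ condition is needed only on connected sets. The resulting condition $(S)_+^c$ is strictly weaker than $(S)_+$, and it gives solvability for bounded upper semicontinuous mappings with convex weak-star compact values. For bounded continuous single valued operators, it is necessary and sufficient for solvability under all perturbations that are quasimonotone in the sense of degree theory. For bounded continuous operators that are locally quasimonotone in this sense, we also characterize solvability under all compact convex perturbations. Finally, $(S)_+^c$ characterizes the bounded continuous operators on a closed convex cone in a Hilbert space for which the exceptional family alternative survives all quasimonotone perturbations.

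**Keywords** Generalized variational inequalities · The $(S)_+$ condition · Converse theorems · Continua of solutions · Exceptional families of elements

## 1 Introduction

Let $X$ be a real normed space with dual $X^*$, and let $K\subset X$ be nonempty, closed and convex. Given $T:K\to 2^{X^*}$, the generalized variational inequality GVI$(T,K)$ asks for $x\in K$ and $y\in T(x)$ with
$$\langle y,u-x\rangle\ge 0\quad\text{for all }u\in K.$$

In infinite dimensions, continuity of $T$ and weak compactness of $K$ do not guarantee a solution. The standard additional assumptions are Browder's $(S)_+$ condition [6], pseudomonotonicity in the sense of Brézis [4], and the $(S)_+^1$ condition [8,14]. Chiang and Wang [7] obtained existence theorems for multivalued $(S)_+$ mappings in normed spaces. They deduced that an unsolvable complementarity problem of this class has an exceptional family of elements.

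These results give sufficient conditions. The closest converse known to us is due to Ernst and Théra [12]. They proved that a bounded linear operator on a Hilbert space is pseudomonotone if and only if its variational inequalities are solvable on all bounded closed convex sets, for all right-hand sides. They also observed that this equivalence fails for nonlinear operators.

Our aim is to find exact conditions in the nonlinear case. A single problem may be solvable by accident, as it is for $T=0$. We therefore ask when solvability persists under the perturbations that the classical theory permits.

In Sect. 2 we introduce the condition $(S)_+^c$, which imposes Browder's compactness requirement only on closed, connected, locally compact sets. For the cubic operator $x\mapsto\|x\|^2x-\kappa x^3$ on $\ell_2$, the $(S)_+$ condition holds exactly when $\kappa<1$, whereas $(S)_+^c$ holds exactly when $\kappa<2$.

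In Sect. 3 we prove that $(S)_+^c$ gives existence on weakly compact convex sets for bounded upper semicontinuous mappings with convex weak-star compact values (Theorem 3.3). For bounded continuous operators we prove the converse: if $(S)_+^c$ fails, some quasimonotone perturbation has no solution (Theorem 3.6). That theorem also determines which of these operators remain solvable after the addition of any $(S)_+$ mapping.

In Sect. 4 we allow only compact convex perturbations. For bounded continuous, locally quasimonotone operators we again obtain an exact criterion (Theorem 4.2). If the operator is locally of class $(S)_+$, all perturbed problems are solvable if and only if all their solution sets have compact components. Section 5 treats complementarity problems.

Three earlier ideas enter the proofs. Continua of fixed points come from Browder [5] and Mas-Colell [16], and were used in complementarity theory by Eaves [10]. The construction of a fixed point free map from a closed ray is due to Klee [15]. The principle that compactness matters only along curves appears, for gradient flows, in the work of Bahri [1].

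## 2 The connected $(S)_+$ condition

Throughout, $K$ is a nonempty closed convex subset of $X$ whose intersection with every closed ball is weakly compact. This covers weakly compact convex sets and all closed convex sets in reflexive spaces. By the Eberlein–Šmulian theorem, bounded sequences in $K$ have weakly convergent subsequences. We write $x_n\xrightarrow{w}x$ for weak convergence. Other topological terms refer to the norm unless stated otherwise.

A mapping $T:K\to2^{X^*}$ is *bounded* if it takes bounded sets into norm bounded sets. We call it *admissible* if it is bounded, has nonempty convex weak-star compact values, and is upper semicontinuous from the norm topology to the weak-star topology. Sums of admissible mappings are admissible. A *continuous operator* is a single valued, norm-to-norm continuous mapping.

As in [7], $T$ satisfies the $(S)_+$ condition if $\{x_n\}$ has a convergent subsequence whenever
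$$x_n\xrightarrow{w}x,\qquad y_n\in T(x_n),\qquad \limsup_n\langle y_n,x_n-x\rangle\le0 .$$
We say that $T$ satisfies condition (Q) if
$$\liminf_n\langle y_n,x_n-x\rangle\ge0\quad\text{whenever }x_n\xrightarrow{w}x\text{ and }y_n\in T(x_n).$$
Such mappings are called quasimonotone in degree theory [2]; this is not the quasimonotonicity used in generalized convexity. A bounded mapping satisfies (Q) if it is monotone, pseudomonotone in the sense of Brézis, compact, or of class $(S)_+$. A condition holds *locally* if it holds on the intersection of $K$ with some closed ball around each point of $K$.

### Degenerate sets and branches

A set $E\subset K$ is *degenerate* for $T$ if one can choose $y(a)\in T(a)$, for $a\in E$, so that
$$\limsup_n\langle y(x_n),x_n-x\rangle\le0\quad\text{whenever }x_n\in E,\ x_n\xrightarrow{w}x\in K. \tag{1}$$
It is *strictly degenerate* if, in addition, the upper limit in (1) is negative whenever $\{x_n\}$ has no convergent subsequence. The $(S)_+$ condition says precisely that every bounded degenerate set is relatively compact.

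A *branch* is a bounded, closed, connected and locally compact subset of $K$ which is not compact. An example is the image of a bounded continuous path $\gamma:[0,\infty)\to K$ with no cluster point as $t\to\infty$.

We say that $T$ satisfies the **$(S)_+^c$ condition** if no branch is degenerate for $T$. Clearly $(S)_+$ implies $(S)_+^c$, and $(S)_+^c$ passes to closed convex subsets of $K$.

**Proposition 2.1** *Let $T$ and $P$ be admissible, and let $E$ be degenerate for $T+P$. If $P$ satisfies (Q), then $E$ is degenerate for $T$. If $P$ satisfies $(S)_+$, then $E$ is strictly degenerate for $T$.*

*Proof* Write the selection in (1) as $y(a)+p(a)$, with $y(a)\in T(a)$ and $p(a)\in P(a)$. Then
$$\limsup_n\langle y(x_n),x_n-x\rangle\le-\liminf_n\langle p(x_n),x_n-x\rangle .$$
The right side is nonpositive under (Q). Under $(S)_+$ it is negative if $\{x_n\}$ has no convergent subsequence. ∎

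### A cubic operator

For $x\in\ell_2$, let $x^3$ be the sequence with coordinates $x(i)^3$. Let $e_n$ denote the unit vectors.

**Theorem 2.2** *For $\kappa\ge0$, define $T_\kappa(x)=\|x\|^2x-\kappa x^3$ on $\ell_2$. Then $T_\kappa$ satisfies $(S)_+$ exactly when $\kappa<1$, (Q) exactly when $\kappa\le1$, and $(S)_+^c$ exactly when $\kappa<2$.*

*Proof* Let $x_n\xrightarrow{w}x$ and $w_n=x_n-x$. The coordinatewise powers of $w_n$ are weakly null, so
$$\langle T_\kappa(x_n),w_n\rangle=\|x_n\|^2\|w_n\|^2-\kappa\|w_n\|_4^4+o(1)\ge\|w_n\|^2\big(\|x_n\|^2-\kappa\|w_n\|_\infty^2\big)+o(1). \tag{2}$$
Also $\|x_n\|^2=\|x\|^2+\|w_n\|^2+o(1)$ and $\langle T_\kappa(e_n),e_n\rangle=1-\kappa$. The first two assertions follow.

Let $\kappa\ge2$. The path
$$\gamma(n+s)=\cos(\pi s/2)\,e_n+\sin(\pi s/2)\,e_{n+1},\qquad 0\le s\le1,$$
lies in the unit sphere and tends weakly to $0$. It satisfies $\langle T_\kappa(\gamma),\gamma\rangle\le1-\kappa/2\le0$. Its image is therefore a degenerate branch.

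Let $1\le\kappa<2$, and suppose that $E$ is a degenerate branch. Fix $c\in(1/2,1/\kappa)$. Since $E$ is closed and locally compact, $\{x\in E:\|x\|\le r\}$ is compact for some $r>0$. The set $E$ is the union of the closed sets
$$A=\{x\in E:\|x\|\le r\ \text{ or }\ \|x\|_\infty^2\le c\|x\|^2\},\qquad D_i=\{x\in E:\|x\|\ge r,\ x(i)^2\ge c\|x\|^2\}.$$
The $D_i$ are pairwise disjoint and form a locally finite family.

By (1) and (2), a sequence in $E$ with no convergent subsequence has a subsequence satisfying $x_n(i_n)^2>c\|x_n\|^2$ with $i_n\to\infty$. That subsequence eventually leaves $A$ and each fixed $D_i$. Hence all these sets are compact, and $A$ meets only finitely many $D_i$.

Every other $D_i$ is compact and open in $E$. It is thus empty, because $E$ is connected and not compact. So $E$ is a finite union of compact sets, a contradiction. ∎

## 3 Generalized variational inequalities

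We use the following continuation theorem of Browder and Mas-Colell [5,16].

**Lemma 3.1** *Let $C$ be a nonempty compact convex set in a finite dimensional space. Let $\Phi:[0,1]\times C\to2^C$ be upper semicontinuous with nonempty compact convex values. Then the compact set $\{(t,x):x\in\Phi(t,x)\}$ has a connected subset meeting both $\{0\}\times C$ and $\{1\}\times C$.*

The next lemma reduces our problems to separable sets.

**Lemma 3.2** *Let $\{V(u)\}_{u\in K}$ be an open cover of $K$. There is a sequence $\{u_n\}_{n\ge1}$ in $K$ whose closure $K_0$ is convex and is covered by the sets $V(u_n)$.*

*Proof* Take a locally finite open refinement $\{V_i\}$, with $V_i\subset V(u^i)$. Starting from one point, construct a countable set $D\subset K$ which is closed under midpoints and contains $u^i$ whenever it meets $V_i$. Its closure is convex. If $x\in\overline D\cap V_i$, then $V_i$ meets $D$, so $u^i\in D$. Now enumerate $D$. ∎

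**Theorem 3.3** *Let $K$ be weakly compact. If $T$ is admissible and satisfies $(S)_+^c$, then* GVI$(T,K)$ *has a solution.*

*Proof* Suppose there is no solution. We construct a degenerate branch. The sets
$$V(u)=\{x\in K:\langle y,x-u\rangle>0\text{ for all }y\in T(x)\}$$
are open, because $T$ is admissible. They cover $K$, since the minimax theorem gives
$$\sup_{u\in K}\min_{y\in T(x)}\langle y,x-u\rangle=\min_{y\in T(x)}\sup_{u\in K}\langle y,x-u\rangle>0 .$$
Take $\{u_n\}$ and $K_0$ from Lemma 3.2. For $n\le t\le n+1$, $n\ge 1$, put
$$C_t=\operatorname{co}\{u_1,\dots,u_n,\ u_1+(t-n)(u_{n+1}-u_1)\}.$$
These polytopes increase continuously with $t\ge1$. Let $\Sigma$ be the set of $(t,x)$ such that $(x,y)$ solves GVI$(T,C_t)$ for some $y$.

Fix an integer $N\ge2$ and let $F=\operatorname{span}C_N$. Let $B\subset F^*$ be a closed ball containing the restrictions of all elements of $T(C_N)$. Apply Lemma 3.1, with parameter $t\in[1,N]$, to
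$$\Phi(t,x,z)=\Big(\operatorname*{argmin}_{u\in C_t}\langle z,u\rangle\Big)\times\{y|_F:y\in T(x)\},\qquad (x,z)\in C_N\times B.$$
Its fixed point set projects onto $\Sigma\cap\{t\le N\}$. So this set is compact, and it has a connected subset joining $(1,u_1)$ to $\{t=N\}$. Consequently $t$ is unbounded on the component $\Sigma'$ of $(1,u_1)$ in $\Sigma$.

Let $E\subset K_0$ be the projection of $\Sigma'$. It is connected. If $(t,x)\in\Sigma$ and $x\in V(u_m)$, then $t<m$. Hence $E\cap V(u_m)$ lies in a compact subset of $E$, namely the projection of $\Sigma'\cap\{t\le m\}$. Since the $V(u_m)$ cover $K_0$, the set $E$ is closed and locally compact. If it were compact, finitely many $V(u_m)$ would cover it, and $t$ would be bounded on $\Sigma'$. Thus $E$ is a branch.

For $a\in E$, choose $t(a)$ and $y(a)$ so that $(a,y(a))$ solves GVI$(T,C_{t(a)})$. Let $x_n\in E$ and $x_n\xrightarrow{w}x$; then $x\in K_0$. Along a subsequence on which $t(x_n)$ is bounded, we have $x_n\to x$, and so $\langle y(x_n),x_n-x\rangle\to0$.

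Along a subsequence on which $t(x_n)\to\infty$, we eventually have $\langle y(x_n),x_n-u_m\rangle\le0$ for each $m$. If $L$ bounds $T(K)$, this gives
$$\limsup_n\langle y(x_n),x_n-x\rangle\le L\inf_m\|u_m-x\|=0 .$$
Hence $E$ is degenerate, contrary to $(S)_+^c$. ∎

Theorem 3.3 contains Theorems 3.2, 3.3 and 3.5 of [7]. It does not cover the unbounded mappings allowed in Theorem 3.4 of that paper.

For $1<\kappa<2$, it shows that GVI$(T_\kappa+P,K)$ is solvable for every bounded closed convex $K\subset\ell_2$ and every admissible $P$ satisfying (Q). In this range $T_\kappa$ is neither pseudomonotone in the sense of Brézis nor of class $(S)_+^1$, and its potential is not weakly lower semicontinuous.

We turn to necessity. Both of our converse constructions rest on the following lemma.

**Lemma 3.4** *Let $T:K\to X^*$ be a continuous operator and $E\subset K$ a branch. There exist a locally finite open cover $\{W_k\}_{k\ge0}$ of $K$, distinct points $v_k\in K$, and points $a_k\in E$ such that:*

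(i) *$x\notin\operatorname{co}\{v_k:x\in W_k\}$ for every $x\in K$;*

(ii) *for $k\ge1$, the numbers*
$$\delta_k=\sup\{\|x-a_k\|+\|T(x)-T(a_k)\|:x\in W_k\cup\{v_k\}\}$$
*are finite and tend to $0$;*

(iii) *$\{a_k\}$ has no convergent subsequence;*

(iv) *$W_k\cap W_l=\emptyset$ if $k,l\ge1$ and $|k-l|\ge2$.*

*Proof* **Step 1: a chain of balls.** The metric $d(x,u)=\|x-u\|+\|T(x)-T(u)\|$ induces the norm topology on $K$. A connected locally compact metric space is $\sigma$-compact [11, Theorem 5.1.27]. So there is a continuous function $\pi:E\to[0,\infty)$ with compact sublevel sets.

For each $n\ge0$, cover $\pi^{-1}[n,n+1]$ by finitely many open norm balls of $K$, centered in that set and of $d$-diameter at most $2^{-n}$. Choose the radius $r$ at a center $a$ so small that $|\pi(a')-\pi(a)|<1$ for all $a'\in E$ with $\|a'-a\|<2r$.

If two of the balls meet, the values of $\pi$ at their centers differ by less than $1$. Hence the intersection graph of this family is locally finite. It is infinite because $\pi$ is unbounded, and connected because $E$ is connected.

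By König's lemma, there is an infinite sequence of distinct members $O_0,O_1,\dots$ of the family with $O_k\cap O_{k+1}\ne\emptyset$. Let $a_k$ be the center of $O_k$. Then $\operatorname{diam}_dO_k\to0$ and $\pi(a_k)\to\infty$. Since $E$ is closed, (iii) follows.

**Step 2: a polygonal ray.** The set $K$ is infinite dimensional, as it contains a branch. Every nonempty open subset of $K$ has the same affine hull as $K$. We may therefore choose affinely independent points $v_0\in O_0$ and $v_k\in O_{k-1}\cap O_k$, $k\ge1$. Put
$$\gamma(k+\theta)=(1-\theta)v_k+\theta v_{k+1}\in O_k,\qquad0\le\theta\le1 .$$
The path $\gamma$ is injective and, by (iii), has no cluster point at infinity. It is thus a homeomorphism of $[0,\infty)$ onto a closed set $\Gamma\subset K$. By Tietze's theorem there is a continuous $s:K\to[0,\infty)$ with $s(\gamma(t))=t$.

The segment $[v_k,v_{k+1}]$ is a compact subset of the open set $O_k\setminus\operatorname{co}\{v_i:i<k\}$. So there is a continuous function $r:[0,\infty)\to(0,\infty)$ such that, for $x\in K$ and $k\le t\le k+1$,
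$$\|x-\gamma(t)\|<2r(t)\quad\Longrightarrow\quad x\in O_k\setminus\operatorname{co}\{v_i:i<k\}. \tag{3}$$

**Step 3: the cover.** Define continuous functions on $K$ by
$$\rho(x)=\frac{\|x-\gamma(s(x))\|}{r(s(x))},\qquad \tau(x)=\max\big\{0,\ s(x)+2-4\min\{\rho(x),1\}\big\}.$$
The function $\rho$ vanishes exactly on $\Gamma$. Set
$$W_0=\{\rho>1\}\cup\{\tau<1\},\qquad W_k=\{\rho<2,\ |\tau-k|<1\}\quad(k\ge1).$$
This is a locally finite open cover, and (iv) holds.

If $k\ge1$ and $x\in W_k$, then $|s(x)-k|<3$. By (3), $x\in O_i$ for some $i$ with $|i-k|\le3$. Consecutive balls meet, so $\delta_k\le\sum_{|i-k|\le3}\operatorname{diam}_dO_i$. This proves (ii).

To prove (i), let $I=\{k:x\in W_k\}$ and suppose that $x\in\operatorname{co}\{v_k:k\in I\}$.

If $\rho(x)\le1$, then $I$ consists of one integer or two consecutive integers, all greater than $\tau(x)-1$. So $x\in\Gamma$ and $s(x)>\tau(x)-1$. This is impossible, because $\tau=s+2$ on $\Gamma$.

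If $\rho(x)>1$, then $x\ne v_0$, so $I$ contains a positive integer. Hence $\rho(x)<2$ and $\tau(x)=s(x)-2>0$. Every $k\in I$ then satisfies $k<s(x)-1<\lfloor s(x)\rfloor$. This contradicts (3) with $t=s(x)$. ∎

The conditions of Sect. 2 are unchanged under equivalent renorming. The closed span of $K$ in the completion of $X$ is weakly compactly generated. By Troyanski's theorem [17], it has an equivalent locally uniformly convex norm, and this extends to an equivalent norm on the completion [9]. We may thus assume that
$$v,x_n\in K,\quad x_n\xrightarrow{w}x,\quad\limsup_n\|x_n-v\|\le\|x-v\|\quad\Longrightarrow\quad x_n\to x. \tag{4}$$
If $X$ is reflexive, we may also assume that the norm is Fréchet differentiable away from $0$ [9,17].

For $v\ne0$ let
$$J(v)=\{f\in X^*:\|f\|=1,\ \langle f,v\rangle=\|v\|\}.$$
The mapping $J$ is norm-to-weak-star upper semicontinuous, with nonempty convex weak-star compact values. For a Fréchet differentiable norm it is a continuous operator.

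**Proposition 3.5** *Let $T:K\to X^*$ be a bounded continuous operator with a degenerate branch $E$. There is an admissible mapping $P$ satisfying (Q) such that:*

(i) GVI$(T+P,K)$ *has no solution;*

(ii) *$\langle y,x\rangle>0$ for all $y\in T(x)+P(x)$ when $\|x\|$ is sufficiently large.*

*If $E$ is strictly degenerate, then $P$ satisfies $(S)_+$. If $X$ is reflexive, then $P$ can be taken to be a continuous operator.*

*Proof* Apply Lemma 3.4, and let $\{p_k\}$ be a continuous partition of unity with $p_k=0$ outside $W_k$. Define
$$R(x)=\sum_{k\ge0}p_k(x)v_k,\qquad A(x)=\sum_{k\ge1}p_k(x)T(a_k),$$
$$\lambda(x)=2\|T(x)-A(x)\|+\sum_{k\ge0}2^{-k}p_k(x).$$
By Lemma 3.4(i), $R(x)\ne x$. So we may put
$$P(x)=\lambda(x)J(x-R(x))-A(x).$$
This mapping is admissible, and it is a continuous operator in the reflexive case.

Every $y\in T(x)+P(x)$ has the form $T(x)-A(x)+\lambda(x)f$ with $f\in J(x-R(x))$. Therefore $\langle y,x-R(x)\rangle>0$, which proves (i). Let $M=\sup_k\|v_k\|$. If $\|x\|>4M$, then $\langle f,x\rangle\ge\|x\|-2M\ge\|x\|/2$, and (ii) follows.

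It remains to verify (Q) and $(S)_+$. Let $x_n\xrightarrow{w}x$ have no convergent subsequence, and let
$$y_n=\lambda(x_n)f_n-A(x_n)\in P(x_n),\qquad\langle y_n,x_n-x\rangle\to\ell .$$
Since $P$ is bounded, it suffices to show that $\ell\ge0$, with $\ell>0$ if $E$ is strictly degenerate. We pass to subsequences freely. By (4),
$$\liminf_n\|x_n-v\|>\|x-v\|\quad\text{for every }v\in K. \tag{5}$$
Let $k_n$ be the largest $k$ with $x_n\in W_k$.

*Case 1: $\{k_n\}$ is bounded.* Then $A(x_n)$ and $R(x_n)$ stay in compact sets, and $\inf_n\lambda(x_n)>0$. Thus $\langle A(x_n),x_n-x\rangle\to0$, and we may assume $R(x_n)\to v\in K$. Now
$$\langle f_n,x_n-x\rangle\ge\|x_n-R(x_n)\|-\|x-R(x_n)\|,$$
and (5) gives $\ell>0$.

*Case 2: $k_n\to\infty$.* We may assume that $p_0(x_n)\to\theta$ and $\langle T(x_n),x_n-x\rangle\to b$. By Lemma 3.4(ii), $a_{k_n}\xrightarrow{w}x$ and $\langle T(a_{k_n}),a_{k_n}-x\rangle\to b$. Hence $b\le0$, and $b<0$ if $E$ is strictly degenerate. By Lemma 3.4(ii) and (iv), we have, in norm,
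$$A(x_n)=(1-\theta)T(x_n)+o(1),\qquad x_n-R(x_n)=\theta(x_n-v_0)+o(1).$$

If $\theta=0$, then $\lambda(x_n)\to0$ and $\ell=-b$, as required.

If $\theta>0$, then $\langle f_n,x_n-v_0\rangle=\|x_n-v_0\|+o(1)$. By (5), $\liminf_n\langle f_n,x_n-x\rangle>0$. Since $\lambda(x_n)\ge p_0(x_n)$, we obtain $\ell>-(1-\theta)b\ge0$. ∎

**Theorem 3.6** *Let $K$ be weakly compact, and let $T:K\to X^*$ be a bounded continuous operator.*

(i) GVI$(T+P,K)$ *is solvable for every admissible $P$ satisfying (Q) if and only if $T$ satisfies $(S)_+^c$.*

(ii) GVI$(T+P,K)$ *is solvable for every admissible $P$ satisfying $(S)_+$ if and only if no branch is strictly degenerate for $T$.*

*If $X$ is reflexive, both statements remain true when $P$ is restricted to bounded continuous operators.*

*Proof* If GVI$(T+P,K)$ has no solution, Theorem 3.3 gives a branch that is degenerate for $T+P$. Proposition 2.1 then proves sufficiency in both statements. Necessity follows from Proposition 3.5. ∎

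## 4 Compact perturbations

The perturbation in Proposition 3.5 is in general not compact. We now ask when solvability can be destroyed by a compact one. In this section $K$ is weakly compact and $T:K\to X^*$ is a bounded continuous operator. We fix $L>\sup_K\|T\|$.

Let $C_b(K)$ be the space of bounded continuous functions on $K$ with the supremum norm. A *compact term* is a function $j:K\times K\to\mathbb R$ with two properties:

- each $j(x,\cdot)$ is a convex element of $C_b(K)$;
- the map $x\mapsto j(x,\cdot)$ is continuous and has relatively compact range in $C_b(K)$.

The mixed problem MVI$(T,j,K)$ asks for $x\in K$ with
$$\langle T(x),u-x\rangle+j(x,u)-j(x,x)\ge0\quad\text{for all }u\in K.$$
An example is $j(x,u)=\langle C(x),u\rangle+\varphi(u)$, where $C$ is a continuous operator with relatively compact range and $\varphi\in C_b(K)$ is convex.

Call $\sup_{x,u\in D}\langle T(x),x-u\rangle$ the *gap* of a set $D\subset K$. By analogy with Kuratowski's measure of noncompactness, put
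$$\chi_T(E)=\inf\{\varepsilon>0: E\text{ is a finite union of sets of gap at most }\varepsilon\}.$$

We record two facts.

(a) *If $\chi_T(E)=0$, then $E$ is degenerate.* Otherwise there is a sequence $x_n\xrightarrow{w}x$ in $E$ with $\langle T(x_n),x_n-x\rangle>\varepsilon>0$ for all $n$. Infinitely many terms lie in one set of gap at most $\varepsilon$. Letting $m\to\infty$ along them in $\langle T(x_n),x_n-x_m\rangle\le\varepsilon$ gives a contradiction.

(b) *Suppose $\{h_x:x\in E\}$ is relatively compact in $C_b(K)$ and $\langle T(x),x-u\rangle\le h_x(u)-h_x(x)$ for $x,u\in E$. Then $\chi_T(E)=0$.* Indeed, divide $E$ into finitely many sets on which $\|h_x-h_u\|_\infty\le\varepsilon$ and $|h_x(x)-h_u(u)|\le\varepsilon$. Each has gap at most $2\varepsilon$.

**Lemma 4.1** *If $E$ is a branch with $\chi_T(E)=0$, there is a $2L$-Lipschitz map $z:K\to c_0$ with relatively compact range such that*
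$$\langle T(a),a-u\rangle\le\|z(a)-z(u)\|\quad\text{for all }a\in E,\ u\in K. \tag{6}$$

*Proof* Let $\varepsilon_n=2^{-n}L\operatorname{diam}K$ for $n\ge0$. Write $E$ as a finite union of nonempty sets $E_{n,i}$ of gap at most $\varepsilon_n$. Define the coordinates of $z$ by
$$z_{n,i}(u)=2\min\Big\{4\varepsilon_n,\ \sup_{a\in E_{n,i}}\langle T(a),a-u\rangle^+\Big\}.$$
They are $2L$-Lipschitz and take values in $[0,8\varepsilon_n]$. So $z$ is $2L$-Lipschitz and has relatively compact range in $c_0$.

If $c=\langle T(a),a-u\rangle>0$, choose $n$ with $2\varepsilon_n\le c\le4\varepsilon_n$, and then $i$ with $a\in E_{n,i}$. We have $z_{n,i}(u)\ge2c$ and $z_{n,i}(a)\le2\varepsilon_n\le c$. This gives (6). ∎

**Theorem 4.2** *Let $K$ be weakly compact and $T:K\to X^*$ a bounded continuous operator. Consider the following statements.*

(i) MVI$(T,j,K)$ *is solvable for every compact term $j$.*

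(ii) *$\chi_T(E)>0$ for every branch $E\subset K$.*

(iii) *For every compact term $j$, the solution set of* MVI$(T,j,K)$ *contains no branch.*

*Then (i) implies (ii), and (ii) is equivalent to (iii). If $T$ satisfies (Q) locally, all three are equivalent.*

*Proof* For a bounded function $\phi$ on $K$, let $\widehat\phi$ be the supremum of its affine minorants on $K$ whose linear parts have norm at most $L$. Then $\widehat\phi$ is convex and $L$-Lipschitz, $\widehat\phi\le\phi$, and
$$\|\widehat\phi-\widehat\psi\|_\infty\le\|\phi-\psi\|_\infty. \tag{7}$$

**(ii) ⇔ (iii).** By (b), $\chi_T$ vanishes on every solution set. Conversely, let $E$ be a branch with $\chi_T(E)=0$, and take $z$ from Lemma 4.1. Put $\psi_x(u)=\|z(x)-z(u)\|$. By (7), $j(x,\cdot)=\widehat{\psi_x}$ is a compact term. For $a\in E$ we have $j(a,a)\le0$, and (6) gives $j(a,u)\ge\langle T(a),a-u\rangle$. So $E$ consists of solutions.

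**(i) ⇒ (ii).** Let $E$ be a branch with $\chi_T(E)=0$, and let $\psi_x$ be as above. Apply Lemma 3.4, and put
$$F_x(u)=\langle T(x),u-x\rangle+\psi_x(u).$$
By (6), $F_{a_k}\ge0$. Hence, for $k\ge1$ and $x\in W_k$,
$$\inf_KF_x\ge-(3L+\operatorname{diam}K)\delta_k,\qquad F_x(v_k)\le6L\delta_k .$$
The functions $F_x$ are also uniformly bounded. So there are positive numbers $\beta_k\to0$ such that
$$F_x(v_k)-\beta_k<\inf_KF_x\quad\text{for all }k\ge0,\ x\in W_k. \tag{8}$$

Let $\{p_k\}$ be a continuous partition of unity with $p_k=0$ outside $W_k$, and put $q_k=p_k/\max_lp_l$. Define
$$\phi_x=\psi_x-\sum_{k\ge0}\beta_kq_k(x)\mathbf 1_{\{v_k\}},\qquad j(x,\cdot)=\widehat{\phi_x}.$$
The $v_k$ are distinct, $0\le q_k\le1$, and $\beta_k\to0$. Hence $x\mapsto\phi_x$ is continuous with relatively compact range in the supremum norm. By (7), $j$ is a compact term.

Fix $x\in K$. We show that it is not a solution. Let
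$$S=\{v_k:x\in W_k\},\qquad G(u)=\langle T(x),u-x\rangle+\phi_x(u).$$
The set $S$ is finite, and $G=F_x$ outside $S$. Since some $q_k(x)$ equals $1$, (8) shows that $G$ attains its minimum $m$ at a point $v\in S$. It also shows that $G\ge m+\eta$ outside $S$ for some $\eta>0$.

By Lemma 3.4(i), there is a continuous affine function $h$ with $h\le0$ on $S$ and $h(x)>0$. After scaling, $h\le\eta$ on $K$, and its linear part has norm at most $L-\|T(x)\|$. Then $m+h\le G$. So $m+h(u)-\langle T(x),u-x\rangle$ is one of the minorants defining $\widehat{\phi_x}$. Therefore
$$j(x,x)\ge m+h(x)>G(v)\ge\langle T(x),v-x\rangle+j(x,v),$$
and $x$ is not a solution.

**(ii) ⇒ (i) when $T$ satisfies (Q) locally.** Suppose that MVI$(T,j,K)$ has no solution. Apply Lemma 3.2 to the open sets
$$V(u)=\{x:\langle T(x),u-x\rangle+j(x,u)-j(x,x)<0\}.$$
The problem has no solution on the resulting set $K_0$ either. Put $C_n=\operatorname{co}\{u_1,\dots,u_n\}$ and $C_\infty=K_0$. Let $g(u)=\|u-u_1\|$, for a norm satisfying (4).

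For $1\le n\le\infty$, let $\Sigma_n$ be the closed set of $(\sigma,x)\in[0,1]\times C_n$ such that $x$ minimizes on $C_n$ the convex function
$$u\longmapsto\sigma\big[\langle T(x),u\rangle+j(x,u)\big]+(1-\sigma)g(u).$$
The only point of $\Sigma_n$ with $\sigma=0$ is $o=(0,u_1)$, and $\Sigma_\infty$ has no point with $\sigma=1$. For finite $n$, Lemma 3.1 gives a connected subset of $\Sigma_n$ joining $o$ to $\{\sigma=1\}$.

Call $[0,\sigma_0]\times(K_0\cap B)$ a *box* if $\sigma_0<1$ and $B$ is a closed ball such that $T$ satisfies (Q) on $K\cap B$.

*Claim.* Let $(\sigma_m,x_m)\in\Sigma_{n_m}$ lie in one box, where $n_m\to\infty$ and the value $n_m=\infty$ is allowed. Then a subsequence converges to a point of $\Sigma_\infty$.

We may assume that $\sigma_m\to\sigma<1$, that $x_m\xrightarrow{w}x$, and that $j(x_m,\cdot)$ converges uniformly. The limit function is continuous and convex, hence weakly lower semicontinuous. Choose $w_m\in C_{n_m}$ with $w_m\to x$. Then
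$$(1-\sigma_m)\big(g(x_m)-g(w_m)\big)\le\sigma_m\big[\langle T(x_m),w_m-x_m\rangle+j(x_m,w_m)-j(x_m,x_m)\big].$$
By (Q) and weak lower semicontinuity, the right side has nonpositive upper limit. So $\limsup_m g(x_m)\le g(x)$, and (4) gives $x_m\to x$. Passing to the limit with each test point $u_i$, and using their density in $K_0$, we get $(\sigma,x)\in\Sigma_\infty$. This proves the claim.

In particular, $\Sigma_\infty$ is locally compact. Let $\Sigma'$ be its component containing $o$, and suppose that $\Sigma'$ is compact. A compact component of a locally compact Hausdorff space lies in a compact open subset. Call this subset $Z\subset\Sigma_\infty$.

For small $\eta>0$, the closed $\eta$-neighborhood of $Z$ in $[0,1]\times K_0$ misses $\Sigma_\infty\setminus Z$ and is covered by finitely many boxes. It therefore misses $\{\sigma=1\}$. By connectedness, each $\Sigma_n$ with $n$ finite contains a point at distance exactly $\eta$ from $Z$. The claim produces such a point in $\Sigma_\infty$, a contradiction.

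Thus $\Sigma'$ is closed, connected, locally compact and not compact. The projection $[0,1]\times K_0\to K_0$ is proper, so the image $E$ of $\Sigma'$ is a branch.

For $x\in E$ choose $\sigma(x)$ with $(\sigma(x),x)\in\Sigma'$. Testing with $u_1$ gives $(1-\sigma(x))g(x)\le M\sigma(x)$ for a constant $M$. Given $\varepsilon>0$, the points with $\sigma(x)\le\sigma_1$ therefore form a set of gap at most $\varepsilon$, if $\sigma_1>0$ is small. To the remaining points we apply (b) with
$$h_x=j(x,\cdot)+\frac{1-\sigma(x)}{\sigma(x)}\,g .$$
Hence $\chi_T(E)=0$, contrary to (ii). ∎

We do not know whether the local assumption can be removed from the last implication. It is much weaker than (Q) itself. For example, by (2), every $T_\kappa$ satisfies $(S)_+$ locally on each $K$ that does not contain $0$.

**Corollary 4.3** *Let $K$ be weakly compact, and let the bounded continuous operator $T$ satisfy $(S)_+$ locally. Then* MVI$(T,j,K)$ *is solvable for every compact term $j$ if and only if, for every such $j$, all components of its solution set are compact.*

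*Proof* Solutions $x_n\xrightarrow{w}x$ satisfy $\langle T(x_n),x_n-x\rangle\le j(x_n,x)-j(x_n,x_n)$. As above, the right side has nonpositive upper limit. So each solution set is locally compact. It is also closed, and hence it contains a branch exactly when it has a noncompact component. Apply Theorem 4.2. ∎

For affine operators, Browder's original condition is necessary on each individual set $K$.

**Corollary 4.4** *Let $K$ be weakly compact, and let $T$ be the restriction to $K$ of a continuous affine map $X\to X^*$. Then $(S)_+$, $(S)_+^c$ and statements (i)–(iii) of Theorem 4.2 are all equivalent.*

*Proof* The $(S)_+$ condition implies both (Q) and $(S)_+^c$, and $(S)_+^c$ implies (ii) by (a). In view of Theorem 4.2, it remains to show that (ii) implies $(S)_+$.

Let $A$ be the linear part of $T$. If $(S)_+$ fails, there are $x\in K$ and $w_n\xrightarrow{w}0$ with
$$x+w_n\in K,\qquad\inf_n\|w_n\|>0,\qquad\langle Aw_n,w_n\rangle\to-c\le0 .$$
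Passing to a subsequence, we may assume that $\{w_n\}$ is a basic sequence and that $|\langle Aw_n,w_m\rangle|\le2^{-\max\{n,m\}}$ for $n\ne m$. The path
$$\gamma(n+s)=x+\tfrac12\big(\cos(\pi s/2)\,w_n+\sin(\pi s/2)\,w_{n+1}\big),\qquad0\le s\le1,$$
lies in $K$, tends weakly to $x$, and stays away from $x$. So its image $E$ is a branch.

Let $\theta(t)\in\ell_2$ be the unit vector of coefficients of $2(\gamma(t)-x)$. As $t,t'\to\infty$,
$$\langle T(\gamma(t)),\gamma(t)-\gamma(t')\rangle=-\tfrac c4\big(1-\langle\theta(t),\theta(t')\rangle\big)+o(1)\le o(1).$$
Thus the tails of $\gamma$ have arbitrarily small gap. Its initial arcs are compact, so $\chi_T(E)=0$. ∎

## 5 Exceptional families of elements

Let $K$ be a closed convex cone in a Hilbert space $H$, with dual cone $K^*$. The complementarity problem MCP$(T,K)$ asks for $x\in K$ and $y\in T(x)\cap K^*$ with $\langle y,x\rangle=0$. It has the same solutions as GVI$(T,K)$.

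A family $\{x_r\}_{r>0}\subset K$ with $\|x_r\|\to\infty$ as $r\to\infty$ is *exceptional* for $(T,K)$ [7,13] if there are $\mu_r>0$ and $y_r\in T(x_r)$ with
$$y_r+\mu_rx_r\in K^*,\qquad\langle y_r+\mu_rx_r,x_r\rangle=0. \tag{9}$$

**Theorem 5.1** *If $T:K\to2^H$ is admissible and satisfies $(S)_+^c$, then* MCP$(T,K)$ *has a solution or $(T,K)$ has an exceptional family.*

*Proof* We use the truncation argument of [3,7]. Let $B_r$ be the closed ball of radius $r$ about $0$. By Theorem 3.3, GVI$(T,K\cap B_r)$ has a solution $(x_r,y_r)$. Since $K$ meets the interior of $B_r$, the normal cone to $K\cap B_r$ is the sum of the two normal cones. So (9) holds with $\mu_r\ge0$, and $\mu_r=0$ unless $\|x_r\|=r$. If some $\mu_r$ vanishes, we have a solution. Otherwise $\{x_r\}$ is exceptional. ∎

**Theorem 5.2** *For a bounded continuous operator $T:K\to H$, the following statements are equivalent.*

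(i) *$T$ satisfies $(S)_+^c$.*

(ii) *For every bounded continuous operator $P:K\to H$ satisfying (Q), the problem* MCP$(T+P,K)$ *has a solution or $(T+P,K)$ has an exceptional family.*

*Proof* Proposition 2.1 and Theorem 5.1 show that (i) implies (ii). If (i) fails, take $P$ from Proposition 3.5. Then MCP$(T+P,K)$ has no solution, and $\langle T(x)+P(x),x\rangle>0$ for large $\|x\|$. By (9), an exceptional family would satisfy
$$\langle T(x_r)+P(x_r),x_r\rangle=-\mu_r\|x_r\|^2\le0 .$$
So there is no exceptional family either. ∎
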